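# Perceptron computational gaps on general weight sets – a local growth view

Claude

*Autonomous unpublished manuscript*

## Abstract

Parametric *fully lifted random duality theory* (fl RDT) associates the computational gap of the asymmetric binary perceptron with a loss of ordering in its $\mathbf c$ sequence, and suggests that the phenomenon is generic. We study how far the gap extends when the patterns stay Gaussian and the cube is replaced by any set of $e^{O(n)}$ unit weight vectors. The relevant quantity is the *local growth* $\omega(\delta)$, the normalized logarithm of the largest number of weight vectors in a ball of radius $\delta$.

***(i)*** At every margin, if $\omega(\delta)=o(\delta)$ and the capacity is positive, noise-stable algorithms stop strictly below capacity. ***(ii)*** This is sharp. At zero margin we construct sets with $\omega(\delta)=O(\delta)$ on which a stable polynomial-time algorithm works at every density below capacity. ***(iii)*** At zero margin, consider the sets of at most $e^{Rn}$ vectors with $\omega(\delta)\le K\delta^\theta$, where $1<\theta\le2$ and $K$ is large. Their best stable threshold lies below their best capacity by the exact order $K^{-1/(\theta-1)}$.

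We also show that when $\omega(\delta)=o(\delta)$, an inverted $\mathbf c$ sequence makes the third-level dual positive wherever the second-level dual vanishes. All hardness statements concern stable algorithms, not arbitrary polynomial-time ones.

**Index Terms: Perceptrons; Statistical-computational gap; Stable algorithms; Fully lifted random duality theory.**

## 1 Introduction

A perceptron stores $m$ random patterns by choosing a weight vector in $\mathbb R^n$ that satisfies one linear inequality per pattern. The two classical choices of weights behave very differently. On the sphere, at nonnegative margin, convex programming finds a solution whenever one exists. On the cube, efficient algorithms appear to stop well short of capacity. Discreteness is the obvious difference between the two models. We show that the feature responsible for the gap is finer than that.

### 1.1 Analytical difficulties

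The spherical perceptron is understood down to the volume of its solution set [1, 2]. For the asymmetric binary perceptron (ABP), the zero-margin capacity $0.833$ was predicted in [3], and its verification took decades [4, 5]. A general weight set has no product structure to support such calculations. A gap must then be established without evaluating either threshold.

### 1.2 Algorithmic difficulties

Stojnic [6] evaluated the fl RDT dual of the ABP without the usual decreasing order on its $\mathbf c$ sequence. The critical density falls from $0.8331$ on the second lifting level to $0.7843$ on the third and $0.7764$ on the fifth. He proposed that the limit is the algorithmic threshold. His duality framework allows any subset of the sphere, and he suggested that the mechanism extends beyond the ABP. This raises the question studied here: which weight sets must have a gap, and how small can it be?

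### 1.3 Relevant prior work

Algorithmic barriers for binary weights have been studied through local entropy [7] and the overlap gap property [8]. Huang, Sellke and Sun [9] characterized the performance of Lipschitz algorithms on the sphere and the cube. Zhang and Sun [10] located the corresponding zero-margin ABP threshold at about $0.7624$, and [11] relates this value to noise sensitivity. The ABP gap is therefore known for these algorithm classes. Gong, Huang, Li and Sellke [12] showed that stable algorithms cannot reliably find isolated solutions, and Gong and Li [13] proved that typical ABP solutions are isolated. Among discrete weight sets, these results concern the cube.

Our lower bound borrows four devices:

- selecting outputs along an interpolation path [14, 15];
- positive correlation along a reversible chain [16];
- applying a correlation inequality to the reciprocal of the number of solutions [13];
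- adding constraints one at a time [2, 17].

Our construction combines the Föllmer process [18] with the greedy encoder of sparse regression codes [19]. Steering a diffusion through a Gaussian codebook is familiar from compression [20, 21]. The last step is partial coloring [22], used much as in [10].

### 1.4 Our contributions

Table 1 lists the conclusions about the gap between capacity and the threshold of stable algorithms.

**Table 1: Local growth and the gap**

| Local growth | Margin | Conclusion |
|---|---|---|
| $o(\delta)$, or linear with small slope | any | every family of positive capacity has a gap (Theorem 1) |
| $O(\delta)$ | $0$ | some family has no gap (Theorem 3) |
| at most $K\delta^\theta$, with $1<\theta\le2$, $K$ large, at most $e^{Rn}$ vectors | $0$ | best capacity minus best stable threshold has order $K^{-1/(\theta-1)}$ (Theorem 4) |

The lower bound needs no symmetry, product structure or knowledge of the capacity. In the construction, the main task is to keep the local growth as small as the lower bound permits while the algorithm remains stable. Theorem 2 shows that a condition of the same form forces the third-level effect observed in [6], at the level of values of the dual.

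## 2 Mathematical preliminaries

Let $G\in\mathbb R^{m\times n}$ have independent standard normal entries, with $m=\lfloor\alpha n\rfloor$, and fix a margin $\kappa\in\mathbb R$. A *weight family* $\mathcal X=(\mathcal X_n)$ is a sequence of nonempty finite subsets of the unit sphere with $\log|\mathcal X_n|=O(n)$. The task is to find a point of
$$S(G)=\{x\in\mathcal X_n:\ Gx\ge\kappa\mathbf 1\}.$$
We write $\phi$ and $\Psi$ for the standard normal density and upper tail, and $\gamma$ for the standard Gaussian measure on $\mathbb R^n$. "Whp" means with probability tending to one. Running times count real arithmetic operations and random samples.

### 2.1 Capacity and stable threshold

The capacity $\alpha_c$ is the supremum of densities at which $S(G)\ne\emptyset$ whp. It is finite by the first moment bound.

An algorithm is a measurable map from $G$ and an independent seed to $\mathcal X_n$. It is *stable* if there are $\tau_n>0$ with $n\tau_n\to\infty$ such that its outputs on
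$$G\qquad\text{and}\qquad G'=e^{-\tau_n}G+\sqrt{1-e^{-2\tau_n}}\,\tilde G$$
are at distance $o(1)$ in probability. Here $\tilde G$ is an independent copy of $G$, and both runs use the same seed. The class includes algorithms whose output is within $o(1)$ of a Lipschitz map as in [9], or of a polynomial of degree $o(n)$ with bounded second moment. Let $\alpha_s\le\alpha_c$ be the supremum of densities at which a stable algorithm finds a point of $S(G)$ whp.

### 2.2 Local growth

Define
$$\omega(\delta)=\limsup_{n\to\infty}\frac1n\log\max_{z\in\mathbb R^n}\big|\{x\in\mathcal X_n:\|x-z\|\le\delta\}\big|,\qquad \ell(\mathcal X)=\limsup_{\delta\downarrow0}\frac{\omega(\delta)}\delta .$$
Unlike local entropy, $\omega$ counts all weight vectors and does not involve $G$.

Two vertices of the normalized cube in a common $\delta$-ball differ in at most $\delta^2n$ coordinates. Hence $\omega(\delta)=O(\delta^2\log(1/\delta))$ and $\ell=0$ for the cube and all its subsets. The same count gives $\ell=0$ for graded binary weights $x_i\propto\pm i^{a}$ with $0\le a<1/2$.

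### 2.3 Gardner volume

For $\kappa=0$ and $\alpha<2$, Gardner's formula ([1]; [2, Chapter 8]) states that, in probability,
$$\frac1n\log\gamma\{z:Gz\ge0\}\ \to\ \mathcal V(\alpha)=\inf_{t\ge0}\Big\{\frac{t-\log(1+t)}2+\alpha\,\mathbb E\log\Psi(\sqrt t\,g)\Big\},\tag{1}$$
where $g$ is standard normal. The function $\mathcal V$ is concave and finite on $[0,2)$, starts at $0$, and tends to $-\infty$ at $2$. By Jensen's inequality it decreases at rate at least $\log2$. For $R>0$, let $\alpha_*(R)\in(0,2)$ solve $\mathcal V(\alpha_*)=-R$.

Suppose $|\mathcal X_n|\le e^{Rn}$. For a Haar orthogonal matrix $O$, the matrix $GO$ has the law of $G$, and $\mathbb E_O|S(GO)|=|\mathcal X_n|\,\gamma\{Gz\ge0\}$. Markov's inequality gives, for every $\epsilon>0$,
$$|S(G)|\le e^{n(R+\mathcal V(\alpha)+\epsilon)}\ \text{ whp},\qquad\text{and so}\qquad\alpha_c\le\alpha_*(R).\tag{2}$$
For the cube this is the bound $\alpha_*(\log2)\approx0.847$ of [23].

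## 3 Sublinear growth – a gap is unavoidable

We show that a stable algorithm leaves few constraints nearly tight, and that such a solution comes with exponentially many others. These then survive a linear number of additional constraints.

### 3.1 Nearly tight constraints

For $y\in\mathbb R^m$, put $N_\delta(y)=|\{a:\kappa\le y_a\le\kappa+\delta\}|$ and
$$\Gamma_\delta(y)=\mathbf 1\{y\ge\kappa\mathbf 1\}\exp\Big(\frac{8N_\delta(y)-N_{2\delta}(y)}{64}\Big).$$

**Lemma 1.** *If $y$ has independent normal coordinates with arbitrary means and variances at least $\delta^2$, then $\mathbb E\,\Gamma_\delta(y)\le1$.*

*Proof.* Since $\Gamma_\delta$ is a product, consider one coordinate. Let $P_-,P_0,P_+$ be the probabilities that $y-\kappa$ lies in $[-\delta,0)$, $[0,\delta]$ and $(\delta,2\delta]$. Its density $f$ satisfies $f(y)^2\le e\,f(y-\delta)f(y+\delta)$, so Cauchy–Schwarz gives $P_0\le2\sqrt{P_-P_+}$. With $c=1-e^{-1/64}$,
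$$P_-+cP_+\ge\sqrt c\,P_0\ge(e^{7/64}-1)P_0,$$
because $\sqrt c>0.124$ and $e^{7/64}-1<0.116$. The expectation is at most $1-P_-+(e^{7/64}-1)P_0-cP_+\le1$. ∎

**Lemma 2.** *Let $x$ be the output of a stable algorithm. For all $0<\delta\le1/2$ and $\epsilon>0$, whp $\Gamma_\delta(Gx)<e^{(\omega(3\delta)+\epsilon)n}$.*

*Proof.* Suppose the opposite event $\mathcal B$ has probability at least $p_0>0$ along a subsequence. The Ornstein–Uhlenbeck kernel is positive semidefinite, so $\mathcal B$ holds for both $G$ and $G'$ with probability at least $p_0^2$. Let $E$ be the symmetric set of pairs $(G,G')$ for which both satisfy $\mathcal B$ and the two outputs are within $\delta$. By stability we can fix a seed with $\mathbb P(E)\ge p_0^2/2$.

Fix an integer $k$ and put $n_0=\lceil1/\tau_n\rceil=o(n)$. Let $G_0,\dots,G_{2kn_0}$ be the stationary Markov chain with transition $G\to G'$. The operator $\mathsf Tf(G)=\mathbb E[\mathbf 1_Ef(G')\mid G]$ is self-adjoint. By Jensen's inequality for its spectral measure, all consecutive pairs lie in $E$ with probability
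$$\langle1,\mathsf T^{2kn_0}1\rangle\ge\langle1,\mathsf T1\rangle^{2kn_0}=e^{-o(n)}.\tag{3}$$

On this event, select times $0=i_1<\dots<i_k$ with outputs $x^1,\dots,x^k$ as follows. Put $V_j=\operatorname{span}(x^1,\dots,x^j)$. Let $i_{j+1}$ be the first later time at which the output is at distance at least $\delta$ from $V_j$, or $i_j+n_0$ if that comes first. Then $i_{j+1}-i_j\le n_0$, and:

1. $\operatorname{dist}(x^{j+1},V_j)\le2\delta$;
2. either $\operatorname{dist}(x^{j+1},V_j)\ge\delta$ or $i_{j+1}-i_j=n_0$.

The unit ball of $V_j$ is covered by $(3/\delta)^k$ balls of radius $\delta$. By property 1, the number of deterministic lists $(i_j,x^j)_{j\le k}$ with these properties is at most $|\mathcal X_n|\,e^{(k-1)\omega(3\delta)n+o(n)}$.

Fix one such list and put $y^j=G_{i_j}x^j$. Given $y^1,\dots,y^j$, the coordinates of $y^{j+1}$ are independent normals, and property 2 makes their variances at least $\delta^2$. In the first case, the component of $x^{j+1}$ orthogonal to $V_j$ supplies this variance. In the second, the chain supplies fresh noise of variance at least $1-e^{-2}$.

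Lemma 1 now gives $\mathbb E\prod_j\Gamma_\delta(y^j)\le1$. By Markov's inequality and a union bound, the event in (3) has probability at most $|\mathcal X_n|e^{-k\epsilon n+o(n)}$. For large $k$ this contradicts (3). ∎

If the algorithm succeeds whp, Lemma 2 says that whp $N_\delta\le N_{2\delta}/8+8(\omega(3\delta)+\epsilon)n$. Take $\delta=2^{-I}$ and iterate $I$ times, ending with $N_1\le m$. For every $\epsilon>0$, whp
$$\frac{N_\delta(Gx)}n\le\Omega(\delta)+\epsilon,\qquad\Omega(\delta)=\alpha\delta^3+8\sum_{i=0}^{I-1}8^{-i}\omega(3\cdot2^i\delta).\tag{4}$$

### 3.2 From one atypical solution to a higher density

Let $\pi_\delta=1-\Psi(\kappa+\delta)/\Psi(\kappa)$.

**Lemma 3.** *Fix $\delta>0$. Whp, if some $x\in S(G)$ has $N_\delta(Gx)\le\pi_\delta m/2$, then $|S(G)|\ge e^{\pi_\delta m/16}$.*

*Proof.* For $x\in S=S(G)$, let $Z_x=|\{x'\in S:x^Tx'\ge0\}|\ge1$. Order $S$ uniformly at random, and keep $x$ if it is first among these $Z_x$ points. The kept vectors have pairwise negative inner products, so there are at most $n+1$ of them. Taking expectations gives $\sum_{x\in S}1/Z_x\le n+1$.

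Fix $x\in\mathcal X_n$ and write $G=yx^T+G_\perp$ with $y=Gx$. Condition on $G_\perp$ and on $y\ge\kappa\mathbf 1$. The coordinates of $y$ remain independent. Both $Z_x$ and the indicator of $H_x=\{N_\delta(y)\le\pi_\delta m/2\}$ are nondecreasing in $y$. Harris' inequality and Chernoff's bound give
$$\mathbb E\frac{\mathbf 1\{x\in S,\ H_x\}}{Z_x}\le e^{-\pi_\delta m/8}\,\mathbb E\frac{\mathbf 1\{x\in S\}}{Z_x}.$$
Sum over $x$. The probability that some $x\in S$ satisfies $H_x$ and $Z_x<e^{\pi_\delta m/16}$ is at most $(n+1)e^{-\pi_\delta m/16}$. ∎

Combining (4) with Lemma 3, for $\delta=2^{-I}$,
$$\text{stable success at density }\alpha\ \text{ and }\ \Omega(\delta)<\frac{\pi_\delta\alpha}2\quad\Longrightarrow\quad|S(G)|\ge e^{\pi_\delta m/16}\ \text{ whp}.\tag{5}$$

**Lemma 4.** *Let $\omega(\delta')<\Sigma/2$. If $|S(G)|\ge e^{\Sigma n}$ whp at density $\alpha$, then $\alpha_c\ge\alpha+\eta$, where $\eta>0$ depends only on $\Sigma,\delta',\kappa$.*

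*Proof.* Greedy selection gives a $\delta'$-separated subset of $S(G)$ with at least $e^{\Sigma n/2}$ points.

Let $S'$ be any $\delta'$-separated set of at least $e^{\Sigma n/4}$ unit vectors, and let $f$ be the fraction that satisfies a fresh constraint. Sample $N$ distinct points of $S'$. If $f\le1/(2N)$, all of them violate the constraint with probability at least $1/2$. For any $N$ separated points, Sudakov's inequality and Gaussian concentration bound the probability that all violate it by
$$\exp\big(-\tfrac12(c_0\delta'\sqrt{\log N}-\kappa)_+^2\big)\le CN^{-c}.$$
Thus $D=\min\{-\log f,\Sigma n/4\}$ satisfies $\mathbb Ee^{cD/2}\le C'$, with $c,C'$ depending only on $\delta',\kappa$.

Add constraints one at a time, and accumulate these variables until their sum reaches $\Sigma n/4$. Until then, more than $e^{\Sigma n/4}$ points survive. The sum reaches $\Sigma n/4$ within $\eta n+1$ steps with probability at most $(C')^{\eta n+1}e^{-c\Sigma n/8}$. This tends to zero for small $\eta$. ∎

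**Theorem 1.** *Let $\kappa\in\mathbb R$, and let $\mathcal X$ be a weight family with*
$$\ell(\mathcal X)<\frac{\phi(\kappa)}{64\,\Psi(\kappa)}\,\alpha_c .$$
*Then $\alpha_s<\alpha_c$. In particular, this holds whenever $\omega(\delta)=o(\delta)$ and $\alpha_c>0$.*

*Proof.* Choose $\alpha_0<\alpha_c$ so that the hypothesis holds with $\alpha_0$ in place of $\alpha_c$. The ratio $\omega(t)/t$ is bounded. So, along dyadic $\delta\to0$,
$$\limsup\frac{\Omega(\delta)}\delta\le24\,\ell\sum_{i\ge0}4^{-i}=32\,\ell,\qquad\frac{\pi_\delta}\delta\to\frac{\phi(\kappa)}{\Psi(\kappa)}.$$
Hence one $\delta$ satisfies $\Omega(\delta)<\pi_\delta\alpha/2$ for all $\alpha\in[\alpha_0,\alpha_c]$.

If a stable algorithm succeeds at such an $\alpha$, then (5) gives $|S(G)|\ge e^{\Sigma n}$ whp, with $\Sigma=\pi_\delta\alpha_0/17$. Since $\omega(\delta')\to0$ as $\delta'\to0$, Lemma 4 gives $\alpha\le\alpha_c-\eta$ with $\eta$ independent of $\alpha$. Therefore $\alpha_s\le\max\{\alpha_0,\alpha_c-\eta\}$. ∎

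### 3.3 Third level of lifting

For a general weight set, the third-level dual of [6] reads
$$\psi_3(p_2,p_3,q_2,q_3,c)=\frac{(1-p_2)q_2}2+\frac{c(p_2q_2-p_3q_3)}2-\frac1{cn}\mathbb E\log\mathbb E'\Big(\sum_{x\in\mathcal X_n}e^{\sqrt n\,\zeta^Tx}\Big)^c-\frac\alpha c\,\mathbb E\log\mathbb E'\Theta^c,$$
where
$$\zeta=\sqrt{q_2-q_3}\,h'+\sqrt{q_3}\,h,\qquad\Theta=\Psi\Big(\frac{\kappa+\sqrt{p_2-p_3}\,g'+\sqrt{p_3}\,g}{\sqrt{1-p_2}}\Big).$$
Here $h,h'\in\mathbb R^n$ and $g,g'\in\mathbb R$ are independent standard normals, and $\mathbb E'$ averages over the primed ones. For the cube, the sum over $x$ equals $\prod_i2\cosh\zeta_i$, as in [6].

The parameter $c$ is the ratio $\mathbf c_3/\mathbf c_2$, so $c>1$ is the inverted order. At $c=1$ the expression reduces to the second-level dual $\psi_2(p_3,q_3)$. Positive values correspond to densities above the estimated threshold.

**Theorem 2.** *Suppose $\sqrt{2\pi}\,\ell(\mathcal X)<\alpha\phi(\kappa)$. For every $p\in[0,1)$ and $q\ge0$ there are $\delta,t,\eta>0$ such that, for all large $n$,*
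$$2\,\psi_3\big(1-\delta^2,\ p,\ \tfrac q4+t,\ \tfrac q4,\ 2\big)\ge\psi_2(p,q)+\eta .$$

*Proof.* Choose $\ell'>\ell(\mathcal X)$ that still satisfies the hypothesis, and put $t=\ell'/(\sqrt2\,\delta)$. Gaussian integration and the arithmetic–geometric mean inequality give
$$\mathbb E'\Big(\sum_xe^{\sqrt n\,\zeta^Tx}\Big)^2=e^{2nt}\sum_{x,x'}e^{\frac12\sqrt{nq}\,h^T(x+x')-\frac{nt}2\|x-x'\|^2}\le e^{2nt}\Big(\sum_xe^{\sqrt{nq}\,h^Tx}\Big)\max_x\sum_{x'}e^{-\frac{nt}2\|x-x'\|^2}.$$
Split the last sum into thin shells. We have $\omega(r)\le\ell'r$ for small $r$, and $\omega$ is bounded. So for small $\delta$ the sum is at most $e^{n\ell'^2/(2t)+o(n)}$.

Next, $-\log\mathbb E'\Theta^2\ge-\log\mathbb E'\Theta+\mathbb E'\Theta(1-\Theta)$. Since $\int\Psi(1-\Psi)=1/\sqrt\pi$, we have $\mathbb E\,\Theta(1-\Theta)=\delta\phi(\kappa)/\sqrt\pi+o(\delta)$. Collecting terms,
$$\liminf_n\,(2\psi_3-\psi_2)\ge\frac{\alpha\phi(\kappa)\delta}{\sqrt\pi}-\delta^2\Big(t+\frac q4\Big)-\frac{\ell'^2}{2t}-o(\delta)=\Big(\frac{\alpha\phi(\kappa)}{\sqrt\pi}-\sqrt2\,\ell'\Big)\delta-o(\delta).$$
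This is positive for small $\delta$. ∎

Theorem 2 compares values of the duals. It does not locate their stationary points.

## 4 Linear growth – the gap can be closed

In this section $\kappa=0$. Fix $R>0$ and a width $\rho\in[0,1]$. The choice $\rho=0$ will give the family without a gap. Constants $c,C,C_1,C_2$ depend only on $R$.

### 4.1 Technical preliminaries

Let $\alpha<\alpha_*=\alpha_*(R)$, $A=G/\sqrt n$ and $\sigma=\frac12(1-\sqrt{\alpha_*/2})$. Whp the following hold:

- **(a)** $\|A\|\le3$.
- **(b)** $\|A^Ty\|\ge\sigma\|y\|$ for all $y\ge0$.
- **(c)** Every row, restricted to any $k$ columns, has squared norm at most $C\frac kn\log\frac{en}k$.
- **(d)** The cone $\mathcal K=\{z:Az\ge0\}$ has $\gamma(\mathcal K)\ge e^{n(\mathcal V(\alpha)-o(1))}$.

Property (a) is standard, (c) is a union bound on chi-square tails, and (d) is (1). Property (b) follows by concentration from Gordon's inequality [24], which gives $\mathbb E\min_{y\ge0,\|y\|=1}\|G^Ty\|\ge\sqrt n-\sqrt{m/2}-O(1)$. We condition on such an $A$. By (b) and the minimax theorem,
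$$\text{for every }r\in\mathbb R^m\text{ there is }d\text{ with }Ad\ge r\text{ and }\|d\|\le\|r_+\|/\sigma.\tag{6}$$

Put $\lambda=\lceil\log\log\log n\rceil$ and
$$T=\lambda^{10},\quad L=\Big\lfloor\frac n{T\lambda^6}\Big\rfloor,\quad B=\frac n{TL}\sim\lambda^6,\quad\beta=\lambda^{-1/6},\quad b=\sqrt\beta,\quad\bar\rho=\max\{\rho,1/\lambda\}.$$
The letter $Q$ denotes any quantity of size $\exp(\lambda^{O(1)})$. In particular, $Q=(\log n)^{o(1)}$.

With $\nu=\lceil36/\sigma^2\rceil$, define the continuous nonincreasing force
$$F(y)=\begin{cases}\lambda(1+b-y),&y\le b,\\[2pt]\min\Big\{\lambda,\ \dfrac{\nu}{\bar\rho\,(e^{(y-b)/\bar\rho}-1)}\Big\},&y>b,\end{cases}$$
and the potential $v(y)=\int_y^\infty F$. Direct calculation gives
$$-F'\le\min\Big\{2\lambda^2,\ \frac F{\bar\rho}+\frac{F^2}\nu\Big\}\ \text{a.e.},\qquad v(y)\ge\frac\lambda2(b-y)_+^2,\qquad e^{-v(y)}\ge\mathbb P(b+\bar\rho\,\xi\le y),\tag{7}$$
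where $\xi$ is the maximum of $\nu$ independent standard exponentials.

Let $U(z)=\sum_av((Az)_a)$. This function is convex, and $\nabla U(z)=-A^TF(Az)$ is Lipschitz with constant $\Lambda=18\lambda^2$. Let $\mu=\mathcal Z^{-1}e^{-U}\gamma$ be the associated probability measure.

### 4.2 Energy of the drift

The Föllmer process of $\mu$ is
$$dZ_t=u_t(Z_t)\,dt+dW_t,\qquad Z_0=0,\qquad u_t(z)=\nabla\log\int e^{-U(z+\sqrt{1-t}\,x)}\gamma(dx).$$
We use the following standard facts (see [18]).

- The endpoint $X=Z_1$ has law $\mu$, and $Z_t$ has the law of $tX+\sqrt{t(1-t)}\,g$ with $g\sim\gamma$ independent of $X$.
- The score of $Z_t$, that is, the gradient of its log-density, is $u_t(z)-z/t$.
- The process $u_t(Z_t)=\mathbb E[-\nabla U(X)\mid\mathcal F_t]$ is a martingale with differential $\nabla u_t\,dW_t$.
- $\frac12\int_0^1\mathbb E\|u_t(Z_t)\|^2dt=\mathrm{KL}(\mu\|\gamma)$.

Differentiation under the integral and Prékopa's theorem also give
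$$-\min\{\Lambda,(1-t)^{-1}\}\,I\preceq\nabla u_t\preceq0.\tag{8}$$

**Lemma 5.** *There are $C_1,C_2\ge1$ with the following property. If $\alpha<\alpha_*-C_1\rho$, then for some $R'<R$ and all large $n$,*
$$\mathrm{KL}(\mu\|\gamma)+\mathbb EU(X)\le R'n,\qquad\mathbb E\|u_t(Z_t)\|^2\le\frac{C_2\,n}{\max\{\sqrt{1-t},\rho\}}\quad(0\le t<1).$$

*Proof.* *Total energy.* The left side of the first bound equals $-\log\mathcal Z$. By (7), $\mathcal Z\ge\mathbb E\,\gamma\{z:Az\ge b\mathbf 1+\bar\rho\,\boldsymbol\xi\}$, where $\boldsymbol\xi$ consists of independent copies of $\xi$.

With probability at least $1/2$ we have $\|\boldsymbol\xi\|\le C\sqrt n$. By (6), the set then contains a translate $\mathcal K+d$ with $\|d\|\le C(b+\bar\rho)\sqrt n$. At least half the Gaussian mass of a cone lies within radius $2\sqrt n$, so
$$\gamma(\mathcal K+d)\ge\tfrac12\gamma(\mathcal K)\,e^{-2\sqrt n\|d\|-\|d\|^2/2}.$$
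Thus $-\log\mathcal Z\le n(-\mathcal V(\alpha)+C\rho+o(1))$. The slope bound on $\mathcal V$ proves the first claim. The Gaussian transport inequality then gives $\mathbb E\|X\|^2\le Cn$.

*Mean force.* Write $F_a=F((AX)_a)\ge0$. By (6), choose $d$ with $Ad\ge\mathbf 1$ and $\|d\|\le C\sqrt n$. Since $\mathbb E[X+\nabla U(X)]=0$,
$$\sum_a\mathbb EF_a\le d^TA^T\,\mathbb EF(AX)=d^T\,\mathbb EX\le Cn.\tag{9}$$

*The bound in $\rho$.* Let $J_1=\mathbb E\|\nabla U(X)\|^2$. Integration by parts gives $J_1=\mathbb E\,\Delta U(X)-\mathbb E\,X^T\nabla U(X)$. By (b), $\sum_aF_a^2\le\|\nabla U\|^2/\sigma^2$. Together with (a), (7) and (9), this gives
$$J_1\le Cn/\bar\rho+J_1/4+C\sqrt{nJ_1}.$$
So $J_1\le Cn/\bar\rho$. The martingale property gives $\mathbb E\|u_t(Z_t)\|^2\le J_1$.

*The bound in $s=1-t$.* By monotonicity in $t$, we may assume $t\ge1/2$. Put $J=n+\mathbb E\|u_t(Z_t)\|^2$. Let $Y$ be the score at $Z_t$, and put $\zeta=AY$. Since $\mathbb E\|Z_t/t\|^2\le Cn$, we have $\mathbb E\|Y\|^2\le CJ$.

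By (8), the Hessian of the log-density of $Z_t$ is at least $-2I/s$. Integrating by parts along the row $A_a$,
$$\mathbb E\zeta_a^4=-3\,\mathbb E\big[\zeta_a^2\,\partial_{A_a}\zeta_a\big]\le\frac Cs\,\mathbb E\zeta_a^2,\qquad\text{hence}\qquad\sum_a\mathbb E\zeta_a^4\le\frac{CJ}s.$$
Write $u_t(Z_t)=A^Tf$ with $f_a=\mathbb E[F_a\mid\mathcal F_t]\ge0$. By (9) and (b), $\sum\mathbb Ef_a\le Cn$ and $\sum\mathbb Ef_a^2\le CJ$. Hölder's inequality yields
$$\mathbb E\,u_t^TY=\sum_a\mathbb Ef_a\zeta_a\le\Big(\sum\mathbb Ef_a\Big)^{1/2}\Big(\sum\mathbb Ef_a^2\Big)^{1/4}\Big(\sum\mathbb E\zeta_a^4\Big)^{1/4}\le C\sqrt{nJ}\,s^{-1/4}.$$
Since $u_t=Y+Z_t/t$, we obtain $J\le n+C\sqrt{nJ}\,s^{-1/4}$. Therefore $J\le Cn/\sqrt s$. ∎

### 4.3 The weight set

Draw a table of independent vectors $a_{kij}\sim\gamma$, indexed by a round $k\le T$, a section $i\le L$ and an entry $j\ge1$. Put $t_k=k/T$ and
$$\log\bar M_k=\frac{C_2B}{\max\{\sqrt{1-t_{k-1}},\rho\}}.$$
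Note that $\bar M_k\le Q$. Call $\mathbf j=(j_{ki})$ *admissible* if every $j_{ki}\le\bar M_k$ and
$$L\sum_k\log\max_ij_{ki}\le(R-\sqrt\beta)\,n.$$
Define
$$z(\mathbf j)=\frac1{\sqrt{TL}}\sum_{k,i}a_{kij_{ki}},\qquad\mathcal D=\{d\in\beta\mathbb Z^n:\ \|d\|_1\le2\beta^2n,\ \|d\|\le2\beta\sqrt n\},$$
$$\mathcal X_n=\Big\{\frac{z(\mathbf j)+d}{\|z(\mathbf j)+d\|}:\ \mathbf j\text{ admissible},\ d\in\mathcal D\Big\}.$$
Only $n^{2+o(1)}$ numbers of the table are used. For the finitely many small $n$, take any single point as $\mathcal X_n$.

**Lemma 6.** *For large $n$, $|\mathcal X_n|\le e^{Rn}$. Whp the table satisfies (10) below. Any sequence of such tables gives $\omega(\delta)\le C\min\{\delta,\delta^2/\rho\}$ for all $\delta>0$.*

*Proof.* There are at most $Q$ possible vectors $(\max_ij_{ki})_k$, and hence at most $Qe^{(R-\sqrt\beta)n}$ admissible indices. Counting integer points in an $\ell_1$ ball gives $\log|\mathcal D|\le Cn\beta\log(1/\beta)$. This proves the size bound.

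Let $\chi(\mathbf j,\mathbf j')$ be the fraction of positions at which two indices differ. The vectors $z(\mathbf j)$ and $z(\mathbf j')$ are standard normal with correlation $1-\chi$. So the distance from $z(\mathbf j')$ to the line $\mathbb Rz(\mathbf j)$ is at least $\sqrt\chi$ times a chi variable with $n-1$ degrees of freedom. Such a variable is below $\epsilon\sqrt n$ with probability at most $(C\epsilon)^{n-1}$. A union bound shows that whp, for all admissible indices,
$$c\sqrt n\le\|z(\mathbf j)\|\le C\sqrt n,\qquad\operatorname{dist}\big(z(\mathbf j'),\mathbb Rz(\mathbf j)\big)\ge c\sqrt{n\,\chi(\mathbf j,\mathbf j')}.\tag{10}$$

Under (10), the points of $\mathcal X_n$ in a $\delta$-ball come from indices that differ from a fixed one in a fraction at most $\chi_0=C(\delta+\beta)^2$ of the positions. There are $2^{TL}=e^{o(n)}$ choices of positions and $e^{o(n)}$ choices of $d$. The logarithm of the number of choices of entries is at most $C_2n\chi_0/\rho$. The last rounds have the largest $\bar M_k$, so it is also at most
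$$L\sum_{l\le\lceil\chi_0T\rceil}C_2B\sqrt{T/l}\le2C_2\,n\sqrt{\chi_0+1/T}.$$
Letting $n\to\infty$ proves the growth bound. ∎

### 4.4 The algorithm

Start from $z_0=0$. In round $k=1,\dots,T$, perform three steps.

1. Compute an estimate $\tilde u_k$ of $u_{t_{k-1}}(z_{k-1})$ with conditional mean square error at most $1$.
2. Put $r_k=B\|\tilde u_k\|^2/(2n)$, draw $D_k$ uniformly from $[0,1]$, and let $M_k=2^{\max\{0,\lfloor r_k/\log2-D_k\rfloor\}}$. Thus $r_k-2\log2\le\log M_k\le r_k$.
3. In each section, let $j_{ki}$ maximize $a_{kij}^T\tilde u_k$ over $j\le M_k$. Put $z_k=z_{k-1}+(TL)^{-1/2}\sum_ia_{kij_{ki}}$.

Abort if some $M_k>\bar M_k$, or if $L\sum_k\log M_k>(R-\sqrt\beta)n$. Otherwise, compute $\hat d\in\mathcal D$ as in the proof below and return the normalization of $z_T+\hat d$. A run that aborts, or fails to find $\hat d$, returns a fixed point of $\mathcal X_n$.

Step 1 takes polynomial time. With $s=1-t\ge1/T$, we have $u_t(z)=(\int x\,d\mu_{t,z}-z)/s$, where
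$$\mu_{t,z}(dx)\propto\exp\big(-U(x)-\|x-z\|^2/(2s)\big)\,dx.$$
Its potential is $1/s$-strongly convex and has a $(T+\Lambda)$-Lipschitz gradient. For such a potential, the Langevin algorithm reaches Wasserstein-2 error $s/2$ in polynomially many steps [25, Theorem 1]. Averaging $8nT$ independent runs gives the required accuracy.

**Lemma 7.** *If $\alpha<\alpha_*-C_1\rho$, then whp, over the table as well, the algorithm returns a solution in polynomial time.*

*Proof.* *Tracking the diffusion.* We first analyze the rounds without the abort rules, using the infinite table. Condition on the past, on $\tilde u_k$ and on $M_k$. Each selected vector is a standard normal orthogonal to $\tilde u_k$, plus an independent component along $\tilde u_k$. That component is the maximum of $M_k$ standard normals. It has variance at most $1$ and mean
$$\sqrt{2\log M_k}+O(1)=\sqrt{B/n}\,\|\tilde u_k\|+O(1).$$
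Complete the sum of the orthogonal parts with one auxiliary normal variable. This gives
$$z_k=z_{k-1}+\frac{u_{t_{k-1}}(z_{k-1})}T+\frac{g_k}{\sqrt T}+e_k,\qquad\|e_k\|_{L^2}\le C\Big(\frac{\sqrt{n/B}}T+\frac1{\sqrt T}\Big),$$
where the $g_k\sim\gamma$ are independent.

Drive $Z$ by a Brownian motion with increments $g_k/\sqrt T$. By (8), the map $z\mapsto z+u_t(z)/T$ is 1-Lipschitz. Also, $\mathbb E\|u_t(Z_t)-u_{t'}(Z_{t'})\|^2\le\Lambda^2n|t-t'|$. Summing the errors over the rounds,
$$\Big\|\max_k\|z_k-Z_{t_k}\|\Big\|_{L^2}\le\Lambda\sqrt{n/T}+\sum_k\|e_k\|_{L^2}\le C\lambda^{-3}\sqrt n.\tag{11}$$

*No abort.* Let $m_k=\mathbb E\|u_{t_{k-1}}(Z_{t_{k-1}})\|^2/n$. The law of $Z_t$ is $1/t$-strongly log-concave, so the Poincaré inequality gives $\operatorname{Var}\|u_t(Z_t)\|\le\Lambda^2$. Since $\Lambda\lambda^{-3}\to0$, (11) shows that whp
$$\|\tilde u_k\|/\sqrt n=\sqrt{m_k}+o(1)\quad\text{uniformly in }k.$$
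Lemma 5 then gives $r_k\le\log\bar M_k$. The energy $\mathbb E\|u_t(Z_t)\|^2$ is nondecreasing in $t$, so $\sum_km_k/(2T)\le R'$. Hence $L\sum_kr_k\le(R'+o(1))n$, and neither abort rule applies.

*Correction.* By (7) and Lemma 5, $\mathbb E\|(b\mathbf 1-AX)_+\|^2\le2Rn/\lambda$. By (11) and (6), whp some $d$ with $\|d\|\le\lambda^{-1/3}\sqrt n=\beta^2\sqrt n$ satisfies $A(z_T+d)\ge b\mathbf 1$. Projected gradient descent on the squared deficit finds, in polynomial time, a vector $d$ in this ball with $A(z_T+d)\ge(b-\beta)\mathbf 1$.

*Rounding.* We use the following theorem of Lovett and Meka [22]. Let $x_0\in[-1,1]^k$, and let $v_j$ be vectors with thresholds $c_j\ge0$ such that $\sum_je^{-c_j^2/16}\le k/16$. Then a polynomial-time procedure finds, with probability at least $0.1$, a point $x\in[-1,1]^k$ such that $|v_j^T(x-x_0)|\le c_j\|v_j\|$ for all $j$ and at least half the coordinates are within $1/n$ of $\pm1$.

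Identify the cell of $\beta\mathbb Z^n$ containing $d$ with $[-1,1]^n$. While $k>32$ coordinates remain farther than $1/n$ from $\pm1$, apply the theorem to them, repeating up to $n$ times until it succeeds. Use the restricted rows of $A$ with $c_j=4\sqrt{\log(64n/k)}$. The $\ell_1$ norm is linear on the cell, and we include its gradient with $c_j=0$. The hypothesis holds because $m\le2n$. At the end, round every coordinate to the nearest endpoint.

By (c), one stage changes each row by at most $C\beta\sqrt{k/n}\,\log(64n/k)$. Since $k$ at least halves at each stage, these bounds sum to $O(\beta)$. The final rounding changes each row, and the $\ell_1$ norm, by $O(\beta)$. The result $\hat d$ therefore lies in $\mathcal D$, and $A(z_T+\hat d)\ge(b-C\beta)\mathbf 1\ge0$. ∎

### 4.5 Stability

**Lemma 8.** *If $\alpha<\alpha_*-C_1\rho$, the algorithm is stable with $\tau_n=n^{-1/2}$, when the table is regarded as part of the seed.*

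*Proof.* Primes refer to the second run. Whp both matrices satisfy (a)–(d), and $\|A-A'\|\le Cn^{-1/4}$. Then
$$\|\nabla U(x)-\nabla U'(x)\|\le Qn^{-1/4}(\sqrt n+\|x\|).$$
The mode of $\mu_{t,z}$ lies within $\sqrt{2U(z)}\le Q(\sqrt n+\|z\|)$ of $z$, and the mean square distance from the mode is at most $n$. The log-Sobolev and transport inequalities for the $1/s$-strongly log-concave measure $\mu'_{t,z}$ give
$$W_2(\mu_{t,z},\mu'_{t,z})\le s\,\|\nabla U-\nabla U'\|_{L^2(\mu_{t,z})}.$$
Therefore
$$\|u_t(z)-u_t'(z)\|\le Qn^{-1/4}(\sqrt n+\|z\|).\tag{12}$$

Let $\mathcal E_k$ be the event that, in every round $l\le k$, neither run aborts and the matrix with columns $(a_{lij})_{i\le L,\,j\le\bar M_l}$ has norm at most $2(\sqrt n+\sqrt{L\bar M_l})$. The event $\mathcal E_T$ holds whp. On $\mathcal E_k$, the states and drift estimates of both runs have norm at most $Q\sqrt n$.

Put $\Delta_k=n^{-1/4}+\mathbb E[\mathbf 1_{\mathcal E_k}\|z_k-z_k'\|]/\sqrt n$. By (8) and (12),
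$$\mathbb E\big[\mathbf 1_{\mathcal E_{k-1}}\|\tilde u_k-\tilde u_k'\|\big]\le Q\sqrt n\,\Delta_{k-1}.$$

Condition on two estimates of norm at most $Q\sqrt n$, and put $\varepsilon=\|\tilde u_k-\tilde u'_k\|/\sqrt n$. The shared variable $D_k$ gives $\mathbb P(M_k\ne M_k')\le Q\varepsilon$. If $M_k=M_k'=1$, the selections agree. If $2\le M_k=M_k'\le\bar M_k$, both estimates have norm at least $\sqrt{n/B}$, so their angle is at most $Q\varepsilon$. Two Gaussian entries are ranked differently by the two directions with probability equal to this angle divided by $\pi$. A given section therefore selects differently with probability at most $\bar M_k^2Q\varepsilon$.

So the fraction $f$ of differing sections in round $k$ satisfies $\mathbb E[\mathbf 1_{\mathcal E_k}f]\le Q\Delta_{k-1}$. On $\mathcal E_k$, the two increments differ by at most $Q\sqrt{nf}$. Since also $\Delta_{k-1}\le Q$, we obtain $\Delta_k\le Q\sqrt{\Delta_{k-1}}$, with one $Q$ for all $k$. Consequently
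$$\Delta_T\le Q^2\,n^{-2^{-T-2}}\to0,$$
because $2^T=(\log n)^{o(1)}$. The corrections in $\mathcal D$ have norm $o(\sqrt n)$. By (10), the normalized outputs are at distance $o(1)$ in probability. ∎

**Theorem 3.** *Let $\kappa=0$ and $R>0$. There is $C=C(R)$ such that, for every $\rho\in[0,1]$, some weight family has the following properties.*

1. *$|\mathcal X_n|\le e^{Rn}$, and $\mathcal X_n$ is described by a table of $n^{2+o(1)}$ real numbers.*
2. *$\omega(\delta)\le C\min\{\delta,\delta^2/\rho\}$ for all $\delta>0$.*
3. *At every density $\alpha<\alpha_*(R)-C\rho$, a stable algorithm that is given the table finds a solution whp in polynomial time.*

*For $\rho=0$, the family has $\ell(\mathcal X)<\infty$ and $\alpha_s=\alpha_c=\alpha_*(R)$.*

*Proof.* It remains to fix the table. Enumerate the rational densities $\alpha_i<\alpha_*-C_1\rho$. Given the table, let $f_{n,i}$ be the failure probability at $\alpha_i$ plus the expected distance between the two outputs in the stability test. Lemmas 7 and 8 give $\mathbb E\sum_i2^{-i}f_{n,i}\to0$. So there are tables satisfying (10) along which $f_{n,i}\to0$ for every $i$. Lemma 6 applies to them.

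At any other density, append Gaussian rows $H$ taken from the seed to reach some $\alpha_i$. Stability persists by the triangle inequality, because $(G,H)$ and $(G',H)$ can both be made $e^{-\tau_n}$-correlated with one common Gaussian matrix. The last assertion follows from (2). ∎

## 5 Between the two regimes – size of the gap

Let $\mathfrak X(R,K,\theta)$ be the class of weight families with $|\mathcal X_n|\le e^{Rn}$ and $\omega(\delta)\le K\delta^\theta$ for all $\delta>0$.

**Theorem 4.** *Let $\kappa=0$, $R>0$ and $1<\theta\le2$. There are $c,C,K_0>0$, depending only on $R$ and $\theta$, such that for all $K\ge K_0$,*
$$\sup_{\mathfrak X(R,K,\theta)}\alpha_c=\alpha_*(R),\qquad cK^{-1/(\theta-1)}\le\alpha_*(R)-\sup_{\mathfrak X(R,K,\theta)}\alpha_s\le CK^{-1/(\theta-1)}.$$

*Proof.* *Capacity.* The upper bound is (2). For the lower bound, take $\lfloor e^{Rn}\rfloor$ independent uniform points of the sphere. By a union bound, whp they are $c_R$-separated for some $c_R>0$. Then $\omega(\delta)=0$ for $\delta<c_R/2$ and $\omega\le R$ everywhere, so the family is in the class for large $K$. For any fixed $\alpha<\alpha_*$, (1) shows that whp one of the points is a solution. Fixing a suitable realization for each $n$ gives a family with $\alpha_c\ge\alpha$.

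*Upper bound on the shortfall.* We have $\min\{\delta,\delta^2/\rho\}\le\rho^{1-\theta}\delta^\theta$. Apply Theorem 3 with $\rho=(C(R)/K)^{1/(\theta-1)}$.

*Lower bound on the shortfall.* Suppose a stable algorithm succeeds at $\alpha\in[\alpha_*/2,\alpha_*]$ for a family in the class. For $K\ge1$, (4) gives
$$\Omega(\delta)\le2\delta^3+72K\delta^\theta\sum_{i\ge0}2^{-i}\le146K\delta^\theta.$$
Take the largest dyadic $\delta$ with $K\delta^{\theta-1}\le\alpha_*/1200$. Since $\pi_\delta\ge\delta/2$ for $\delta\le1/2$, we have $\Omega(\delta)<\delta\alpha_*/8\le\pi_\delta\alpha/2$. Comparing (5) with (2) gives
$$\mathcal V(\alpha)-\mathcal V(\alpha_*)\ge\pi_\delta\alpha/16\ge\delta\alpha_*/64.$$
The concave function $\mathcal V$ is Lipschitz on $[\alpha_*/2,\alpha_*]$. Hence $\alpha_*-\alpha$ is at least a constant multiple of $\delta$, which has order $K^{-1/(\theta-1)}$. Densities below $\alpha_*/2$ satisfy the bound trivially. ∎

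### 5.1 Algorithmic implications discussion

The boundary is linear for a simple reason. At capacity, where solutions are subexponentially many, a solution has at least of order $\delta n$ constraints within $\delta$ of being tight. A stable algorithm must be able to move its output by $\delta$ without violating them, and this requires $e^{c\delta n}$ nearby candidates. The cube offers only $e^{O(\delta^2\log(1/\delta))n}$. The proof of Theorem 2 makes the same comparison inside the fl RDT dual.

The number of weight vectors does not decide the matter. For $R=\log2$, the family of Theorem 3 with $\rho=0$ is no larger than the cube and has no gap.

The results have limits. Linear growth is necessary for closing the gap, but we do not claim it is sufficient. At zero margin, the infimum of $\ell(\mathcal X)/\alpha_c$ over gap-free families of positive capacity is positive and finite by Theorems 1 and 3, but we have not determined it. The construction is asymptotic, and its parameters converge far too slowly for practical use.

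## 6 Conclusion

For stable algorithms, the gap that [6] associates with an unordered $\mathbf c$ sequence extends to every weight family of positive capacity and sublinear local growth, at every margin. At zero margin this is the exact extent: a family of linear growth has no gap, and under a growth bound $K\delta^\theta$ with $1<\theta\le2$ the best stable threshold misses the best capacity by order $K^{-1/(\theta-1)}$. Finding the critical slope, and constructing gap-free families of linear growth at other margins, remain open.
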